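# A Short Proof of the Regret Bound for Combinatorial Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial causal bandit (CCB), an agent repeatedly intervenes on up to $K$ variables of a known causal graph in order to keep a target variable $Y$ large. For binary generalized linear models (BGLMs) with $n$ nodes and in-degree at most $D$, Feng and Chen (2023) give the algorithm BGLM-OFU and the regret bound $O(\frac1\kappa nL^{(1)}_{\max}\sqrt{DT}\log T)+o(\sqrt T)$. We give a short, self-contained proof of this theorem for the same algorithm, parameters and assumptions. We sort the directions in parameter space by the binary order of magnitude of their inner products with the possible parent vectors. The number of classes is polylogarithmic in $T$, and union bounds over them replace both the normality analysis of the estimator and the Lecué–Mendelson inequality. The proof also repairs the confidence bound of the original argument and makes the $o(\sqrt T)$ term explicit.

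## 1 Introduction

Causal bandits originate with Lattimore, Lattimore, and Reid (2016). The agent knows a causal graph but not its conditional distributions. It chooses an intervention in each of $T$ rounds, sees every variable, and earns the value of $Y$. Feng and Chen (2023) allow interventions on sets of variables, which makes the number of actions exponential. Their main theorem says that, for BGLMs, the leading term of the regret of the optimistic algorithm BGLM-OFU is nevertheless polynomial in the size of the graph.

Their proof has three long parts. The first controls the estimator through a consistency step and a normality step, using matrix perturbation and an imported tail bound. The second analyzes the initialization phase with the Lecué–Mendelson inequality. The third compares two propagation processes through several families of events. A later note (Feng et al. 2024) modifies the link functions to ensure that the estimator exists.

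One cannot shorten this proof just by quoting the usual self-normalized inequality. That inequality requires a confidence radius of order $\sqrt{D\log T}/\kappa$, whereas BGLM-OFU uses one of order $\sqrt{\log T}/\kappa$. Quoting it would change the algorithm and lose a factor $\sqrt D$. The original proof also has a gap at this point. It derives a bound for one direction and a fixed design, and then applies it to all directions at once with adaptively collected data.

We justify the smaller radius by using the fact that parent vectors are binary. A direction $u$ matters only through the finitely many numbers $v^\top u$, and it suffices to know each of them within a factor of two. This leaves $T^{o(1)}$ directions to check, and each needs only a scalar Chernoff bound.

In summary, the proof consists of (a) one partition of the directions, which handles both the initialization and the noise, (b) one concavity argument, which gives both the existence and the accuracy of the estimator, and (c) one union bound for the smoothness of the reward. Its only probabilistic tools are Markov's inequality and Hoeffding's lemma.

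## 2 Related Works

**Causal Bandits.** The model, the algorithm and the theorem are due to Feng and Chen (2023). Theirs is the only earlier proof we know of, and Feng, Xiong, and Chen (2023) reuse it for unknown graphs. Varici et al. (2022) and Yan et al. (2024) analyze other optimistic algorithms, for linear and for general structural models. We keep the outline of Feng and Chen and their idea of flipping one parent to obtain a small-ball estimate, but use none of their lemmas.

**Online Influence Maximization.** The smoothness property and the coupling by shared thresholds come from Li et al. (2020), and the pseudo log-likelihood comes from Zhang et al. (2022). Our proof of smoothness is of the same kind as that of the simulation lemma (Kearns and Singh 2002).

**Linear and Generalized Linear Bandits.** The original analysis of the estimator follows Li, Lu, and Zhou (2017). Closest to our treatment of the noise are Lattimore and Szepesvári (2017, Theorem 8) and Tirinzoni et al. (2020, Theorem 1). They use peeling and geometric grids, and state least-squares bounds in which the dimension multiplies $\log\log T$ rather than $\log T$. For unrestricted covariates, Lattimore (2023) rules out such an improvement in continuous time. For finite action sets, Liu, Tan, and Xu (2026) apply dyadic peeling to each action separately.

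We invoke none of these results. Our geometric grid is placed on the values $v^\top u$, so it uses finiteness directly and also serves for the initialization. The other ingredients are classical: counting the cells of an arrangement (Buck 1943), making a small-ball estimate uniform over a class of sets (Lecué and Mendelson 2017), localizing an estimator by concavity (Fahrmeir and Kaufmann 1985), and the determinant potential (Abbasi-Yadkori, Pál, and Szepesvári 2011). We prove what we need of each.

## 3 Model and Preliminaries

The causal graph $G=(\mathbf X\cup\{Y\},E)$ is a directed acyclic graph on $n$ observed binary variables, and the target $Y$ has no children. The variable $X_1$ is constantly $1$ and is a parent of all the others. Below, a *node* is a variable other than $X_1$. We write $V_X$ for the vector of parent values of node $X$, with $X_1$ listed first. Thus
$$V_X\in\mathcal V_X=\{1\}\times\{0,1\}^{|\mathit{Pa}(X)|-1}.$$
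Let $D=\max_X|\mathit{Pa}(X)|$, and write $\|u\|_M=\sqrt{u^\top Mu}$.

In a BGLM, node $X$ has a known non-decreasing link $f_X:\mathbb R\to\mathbb R$ and an unknown weight vector $\theta^*_X\in[0,1]^{|\mathit{Pa}(X)|}$. We use the threshold form of the model given by Feng and Chen. Under weights $\theta$ and an intervention on $\mathbf S\subseteq\mathbf X$, the nodes of $\mathbf S$ are set to $1$. The other nodes are generated in topological order by
$$X=\mathbb I\{\gamma_X\le f_X(V_X^\top\theta_X)+\varepsilon_X\}.\tag{1}$$
The thresholds $\gamma_X$ are uniform on $[0,1]$ and the noises $\varepsilon_X$ have mean zero. All of them are independent and are drawn afresh in each round. At the true weights, $f_X(V_X^\top\theta^*_X)+\varepsilon_X$ lies in $[0,1]$. So, given the past and its parents, a node $X\notin\mathbf S$ is Bernoulli with mean $f_X(V_X^\top\theta_X^*)$.

Let $\sigma(\mathbf S,\theta)$ be the resulting expectation of $Y$, and let $\mathbf S^*$ maximize $\sigma(\cdot,\theta^*)$ among sets of size $K$. An agent that plays $\mathbf S_1,\dots,\mathbf S_T$ has regret
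$$R(T)=\mathbb E\sum_{t=1}^T\big(\sigma(\mathbf S^*,\theta^*)-\sigma(\mathbf S_t,\theta^*)\big).$$

## 4 Regret Analysis for BGLM CCB

We work under the three assumptions of Feng and Chen.

**Assumption 1.** Each $f_X$ is twice differentiable, with $|\dot f_X|\le L^{(1)}_{\max}$ and $|\ddot f_X|\le L^{(2)}$ for positive constants $L^{(1)}_{\max}$ and $L^{(2)}$.

**Assumption 2.** The infimum $\kappa$ of $\dot f_X(v^\top\theta)$ over nodes $X$, vectors $v\in[0,1]^{|\mathit{Pa}(X)|}$ and $\|\theta-\theta^*_X\|\le1$ is positive.

**Assumption 3.** There is $\zeta>0$ such that, without intervention, each parent $X'\ne X_1$ of each node $X$ takes each of the values $0,1$ with probability at least $\zeta$, given any values of the other parents of $X$.

The parameters of the algorithm are
$$\delta=\frac1{3n\sqrt T},\qquad \ell=\ln\frac1\delta,\qquad \rho=\frac{3\sqrt\ell}{\kappa},$$
$$R_0=\left\lceil\frac{512D(L^{(2)})^2}{\kappa^4}(D^2+\ell)\right\rceil,\qquad T_0=\left\lceil\max\left\{\frac{c\,\ell}{\zeta^2},\frac{(8n^2-16n+2)R_0}{\zeta}\right\}\right\rceil .$$
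Here $c$ may be any constant with $c\ge1$. Feng and Chen take the constant of the Lecué–Mendelson inequality, which necessarily exceeds $1$ (Appendix B.1).

Let $X^t$ and $V_{t,X}$ be the values of $X$ and $V_X$ in round $t$. If $X\in\mathbf S_t$, we instead put $V_{t,X}=0$, which removes that round from the data of $X$. Define $M_{t,X}=\sum_{i\le t}V_{i,X}V_{i,X}^\top$, and let $\hat\theta_{t,X}$ be a solution of
$$\sum_{i\le t}\big(X^i-f_X(V_{i,X}^\top\theta)\big)V_{i,X}=0.\tag{2}$$

> **Algorithm 1: BGLM-OFU (Feng and Chen 2023)**
>
> *Initialization phase.* In rounds $1,\dots,T_0$, observe without intervening.
>
> *Iterative phase.* In each round $t>T_0$:
> 1. For each node $X$, form $\mathcal C_{t,X}=\{\theta_X\in[0,1]^{|\mathit{Pa}(X)|}:\|\theta_X-\hat\theta_{t-1,X}\|_{M_{t-1,X}}\le\rho\}$.
> 2. Choose $(\mathbf S_t,\tilde\theta_t)$ to maximize $\sigma(\mathbf S,\theta)$ subject to $|\mathbf S|\le K$ and $\theta_X\in\mathcal C_{t,X}$ for all $X$.
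> 3. Intervene on $\mathbf S_t$ and record all variables.

The algorithm does not specify an action when (2) has no solution or some $\mathcal C_{t,X}$ is empty. Our bound holds whatever is played in such rounds.

If $D=1$, no intervention affects $Y$ and the regret is zero. If $T\le T_0$, the regret is at most $T_0$. We therefore assume $D\ge2$ and $T>T_0$. Then $n\ge D+1\ge3$ and $\zeta\le1/2$. Using $8n^2-16n+2\ge2(2n-3)^2$ and $512\ge20^2$, we obtain the four facts about the parameters that the proof needs:
$$\zeta T_0\ge2\ell,\qquad \zeta T_0\ge2(2D-1)^2R_0,\qquad \frac{2\rho}{\sqrt{R_0}}\le\frac{0.3\,\kappa}{L^{(2)}},\qquad T\ge4n\ge12.\tag{3}$$

The analysis has two components. The first says that the confidence regions contain the true weights. Put
$$N=(2^{D+2}\log_2T)^D,$$
which is polylogarithmic in $T$ for a fixed graph.

**Lemma 1 (Learning Problem for BGLM).** *Fix a node $X$ and a time $t$ with $T_0\le t\le T$. With probability at least $1-2N\delta^{6/5}$, both of the following hold.*

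*(a) $M_{T_0,X}$ is invertible, and $\|v\|_{M_{T_0,X}^{-1}}\le2/\sqrt{R_0}$ for all $v\in\mathcal V_X$.*

*(b) Equation (2) has a solution, and every solution satisfies $\|\hat\theta_{t,X}-\theta^*_X\|_{M_{t,X}}\le\rho$.*

The second component converts errors in the weights into an error in the reward.

**Lemma 2 (Bounded Smoothness of BGLM).** *For all $\mathbf S$ and $\theta$,*
$$|\sigma(\mathbf S,\theta)-\sigma(\mathbf S,\theta^*)|\le L^{(1)}_{\max}\,\mathbb E\sum_{X\notin\mathbf S}|V_X^\top(\theta_X-\theta^*_X)|,$$
*where the vectors $V_X$ are generated under $\theta^*$ and the intervention on $\mathbf S$.*

Optimism combines the two lemmas into Theorem 1 of Feng and Chen, with explicit constants. All three statements are proved in Appendix A.

**Theorem 1 (Regret Bound of BGLM-OFU).** *Under Assumptions 1–3,*
$$R(T)\le\frac{13}{\kappa}\,nL^{(1)}_{\max}\sqrt{DT}\,\ln T+T_0+NT^{2/5}.$$
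*The last two terms are $o(\sqrt T)$. Omitting them, $R(T)=O\big(\frac1\kappa nL^{(1)}_{\max}\sqrt{DT}\log T\big)$.*

**Remarks.** The term $NT^{2/5}$ is exponential in $D^2$. It falls below $\sqrt T$ once $\ln T$ exceeds an absolute constant times $D^2$. The original theorem leaves its $o(\sqrt T)$ terms unspecified, but the original calculation suggests polynomial ones. That calculation relies on the step discussed in the introduction, and the conclusion of that step is false when $\ln T$ is small compared with $D$. Appendix B.2 gives a model in which the confidence region is empty at a horizon $T=e^{\Omega(D)}$. Hence a bound that allows arbitrary play in such rounds must have a lower-order term exponential in $D$.

A small change to the algorithm removes the exponential term. Our proof up to inequality (7) is valid for every $\delta\in(0,1)$. Choosing $\delta=1/(nNT)$ gives $\ell=O(D^2+\ln T)$, and then
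$$R(T)\le T_0+O\Big(\tfrac1\kappa nL^{(1)}_{\max}\sqrt{DT\ln T}\,\big(\sqrt{\ln T}+D\big)\Big).$$

## 5 Conclusion and Future Work

We have proved the regret bound of BGLM-OFU from scalar Chernoff bounds over one finite partition. Two questions remain. The first is whether the horizon at which the original confidence regions become reliable is closer to $e^{\Theta(D)}$ or to $e^{\Theta(D^2)}$. The second is what the same radius achieves for continuous variables, where our partition is no longer finite.

# Appendix

## A Proofs for the Regret Analysis (Section 4)

In A.1 and A.2 we fix a node $X$, drop it from the subscripts, and write $d=|\mathit{Pa}(X)|$.

### A.1 A Technical Lemma

Consider the hyperplanes
$$\{u\in\mathbb R^d: v^\top u=\pm2^{-k}\},\qquad v\in\mathcal V,\quad k=0,1,\dots,\lceil\log_2T\rceil .$$
Two vectors belong to the same *cell* if, for each hyperplane, both lie on it or both lie strictly on the same side of it. The cells do not depend on the data.

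**Lemma 3.** *There are at most $N$ cells. If $u$ and $w$ share a cell, $t\le T$ and $\|u\|_{M_t}=1$, then*
$$u^\top M_tw\ge\tfrac14\big(1+\|w\|_{M_t}^2\big).$$

*Proof.* Any $H$ hyperplanes in $\mathbb R^d$ form at most $(2H+1)^d$ cells. This is clear if $H=0$ or $d=0$. Inductively, the last hyperplane meets at most $(2H-1)^{d-1}$ of the earlier cells and splits each into at most three. The total is therefore at most $(2H-1)^d+2(2H-1)^{d-1}\le(2H+1)^d$. In our case $H=2^d(\lceil\log_2T\rceil+1)$, so $2H+1\le2^{d+2}\log_2T$.

Put $a_i=V_i^\top u$ and $b_i=V_i^\top w$. Since $\sum_{i\le t}a_i^2=1$, each $|a_i|\le1$. So either $a_i$ and $b_i$ have the same sign and are within a factor of two, or both lie in $[-1/T,1/T]$. In either case
$$5a_ib_i-2a_i^2-2b_i^2=(2a_i-b_i)(2b_i-a_i)\ge-9/T^2 .$$
Summing over $i\le t$ and using $9/T\le3/4$ gives
$$5\,u^\top M_tw\ge2\big(1+\|w\|_{M_t}^2\big)-\tfrac34\ge\tfrac54\big(1+\|w\|_{M_t}^2\big).\qquad\blacksquare$$

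### A.2 Proof of the Learning Problem (Lemma 1)

**Step 1: Initialization.** The set $\mathcal V$ spans $\mathbb R^d$, so any $u\neq0$ can be scaled to have $\max_{v\in\mathcal V}|v^\top u|=2d-1$. For such $u$, let
$$A_u=\{v\in\mathcal V:|v^\top u|\ge1\}.$$
Without intervention, the parent vector falls in $A_u$ with probability at least $\zeta$. Indeed, suppose that $|u_j|\ge2$ for some $j\ge2$. Of any two vectors of $\mathcal V$ that differ only in coordinate $j$, at least one is in $A_u$, and Assumption 3 gives the claim. If there is no such $j$, any two values of $v^\top u$ differ by at most $2(d-1)$, so $A_u=\mathcal V$.

The number $B_u$ of rounds $i\le T_0$ with $V_i\in A_u$ is thus binomial with mean at least $\zeta T_0$. By Markov's inequality and (3),
$$\Pr\{B_u\le\zeta T_0/8\}\le e^{\zeta T_0/4}\,\mathbb Ee^{-2B_u}\le e^{\zeta T_0/4-(1-e^{-2})\zeta T_0}\le e^{-3\zeta T_0/5}\le\delta^{6/5}.$$
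The set $A_u$ depends only on the cell of $u$. Hence, with probability at least $1-N\delta^{6/5}$, all such $u$ satisfy
$$\|u\|_{M_{T_0}}^2\ge B_u\ge\frac{\zeta T_0}8\ge\frac{R_0}4(2d-1)^2=\frac{R_0}4\max_{v\in\mathcal V}(v^\top u)^2.$$
By homogeneity, the inequality between the two ends holds for every $u$. So $M_{T_0}$ is invertible, and taking $u=M_{T_0}^{-1}v$ gives (a).

**Step 2: Noise.** Let $\eta_i=X^i-f(V_i^\top\theta^*)$ and $Z=\sum_{i\le t}\eta_iV_i$. Given the past and $V_i\ne0$, the variable $\eta_i$ is a centered Bernoulli variable. By Hoeffding's lemma, $e^{s\eta_i}$ then has conditional mean at most $e^{s^2/8}$. For a fixed $w$, take $s=4\sqrt\ell\,V_i^\top w$ and condition successively. Rounds with $V_i=0$ contribute a factor $1$, and we get
$$\mathbb E\exp\big(4\sqrt\ell\,Z^\top w-2\ell\|w\|_{M_t}^2\big)\le1 .$$
Fix one representative $w$ in each cell. By Markov's inequality, with probability at least $1-Ne^{-2\ell}=1-N\delta^2$, all representatives satisfy
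$$Z^\top w\le\tfrac12\sqrt\ell\,\big(1+\|w\|_{M_t}^2\big).\tag{4}$$

From now on assume (a) and (4), which hold together with probability at least $1-2N\delta^{6/5}$. Write $Z=zM_tu$, where $\|u\|_{M_t}=1$ and $z=\|Z\|_{M_t^{-1}}$. If $w$ represents the cell of $u$, Lemma 3 gives $Z^\top w\ge\frac z4(1+\|w\|_{M_t}^2)$. Comparing this with (4) yields
$$\|Z\|_{M_t^{-1}}\le2\sqrt\ell.\tag{5}$$

**Step 3: The estimator.** Let $F$ be an antiderivative of $f$. The left side of (2) is the gradient of the concave function
$$\Phi(\theta)=\sum_{i\le t}\big(X^iV_i^\top\theta-F(V_i^\top\theta)\big).$$
Take any $u$ with $\|u\|_{M_t}=\rho$. By (a), $M_t\succeq M_{T_0}$ and (3),
$$|V_i^\top u|\le2\rho/\sqrt{R_0}\le0.3\,\kappa/L^{(2)}.$$
Since $\dot f(V_i^\top\theta^*)\ge\kappa$ and $|\ddot f|\le L^{(2)}$, we have $\dot f\ge0.7\kappa$ between $V_i^\top\theta^*$ and $V_i^\top(\theta^*+u)$. With (5) and $\kappa\rho=3\sqrt\ell$, this gives
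$$
\begin{aligned}
u^\top\nabla\Phi(\theta^*+u)&=Z^\top u-\sum_{i\le t}\big(f(V_i^\top(\theta^*+u))-f(V_i^\top\theta^*)\big)V_i^\top u\\
&\le2\sqrt\ell\,\rho-0.7\kappa\rho^2<0 .
\end{aligned}
$$
So $\Phi$ decreases strictly in the outward radial direction on the whole boundary of the ellipsoid $\|\theta-\theta^*\|_{M_t}\le\rho$. Its maximum over this compact set is therefore attained in the interior, and the maximizer solves (2). By concavity the radial derivative stays negative beyond the boundary, so no solution lies outside. This proves (b). $\blacksquare$

### A.3 Proof of Bounded Smoothness (Lemma 2)

Generate the nodes under $\theta^*$. Call $X\notin\mathbf S$ *unstable* if replacing $\theta^*_X$ by $\theta_X$ in (1), with $V_X$, $\gamma_X$ and $\varepsilon_X$ unchanged, changes the value of $X$. The threshold $\gamma_X$ is uniform and independent of $(V_X,\varepsilon_X)$, so
$$\Pr\{X\text{ is unstable}\}\le\mathbb E\big|f_X(V_X^\top\theta_X)-f_X(V_X^\top\theta^*_X)\big|\le L^{(1)}_{\max}\,\mathbb E\big|V_X^\top(\theta_X-\theta_X^*)\big| .$$
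If no node is unstable, induction along a topological order shows that the same thresholds and noises produce the same values under $\theta$, including the value of $Y$. A union bound over the nodes finishes the proof. $\blacksquare$

### A.4 Proof of the Regret Bound (Theorem 1)

For $t>T_0$, let $\mathcal E_t$ be the event that (a) and (b) of Lemma 1 hold at time $t-1$ for all nodes. This event is determined by the first $t-1$ rounds, and it fails with probability at most $2nN\delta^{6/5}$. Whenever (a) holds for $X$, put $x_{t,X}=\|V_{t,X}\|_{M_{t-1,X}^{-1}}$.

On $\mathcal E_t$, each $\mathcal C_{t,X}$ contains $\theta_X^*$. Hence $\sigma(\mathbf S^*,\theta^*)\le\sigma(\mathbf S_t,\tilde\theta_t)$ and $\|\tilde\theta_{t,X}-\theta_X^*\|_{M_{t-1,X}}\le2\rho$. Apply Lemma 2 conditionally on the past and on $(\mathbf S_t,\tilde\theta_t)$, and then use Cauchy–Schwarz. Since the regret of a round is at most $1$,
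$$\mathbb E\big[\sigma(\mathbf S^*,\theta^*)-\sigma(\mathbf S_t,\theta^*)\big]\le2\rho L^{(1)}_{\max}\,\mathbb E\Big[\mathbb I\{\mathcal E_t\}\sum_Xx_{t,X}\Big]+2nN\delta^{6/5}.\tag{6}$$

Every $\mathcal E_t$ implies (a). Under (a) we have $x_{t,X}^2\le4$ for all $t>T_0$, and so
$$x_{t,X}^2\le3\ln(1+x_{t,X}^2)=3\ln\frac{\det M_{t,X}}{\det M_{t-1,X}}.$$
The matrix $M_{T_0,X}$ is positive definite with integer entries, so its determinant is at least $1$. The diagonal entries of $M_{T,X}$ are at most $T$, so its determinant is at most $T^D$. Telescoping and Cauchy–Schwarz give $\sum_{t>T_0}x_{t,X}\le\sqrt{3DT\ln T}$. Summing (6) and adding the initialization rounds, we obtain
$$R(T)\le\frac6\kappa\,nL^{(1)}_{\max}\sqrt{3DT\,\ell\ln T}+T_0+2nNT\delta^{6/5}.\tag{7}$$
Finally, $\delta=1/(3n\sqrt T)$ and $3n\le T$ give $\ell\le\frac32\ln T$ and $2nT\delta^{6/5}\le T^{2/5}$. Since $6\sqrt{9/2}<13$, the theorem follows. $\blacksquare$

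## B Justification of the Constant and the Lower-Order Term

Appendix A does not use this section.

### B.1 The Constant $c$

Feng and Chen take $c$ to be an absolute constant with the following property. Suppose that $v_1,\dots,v_k\in\mathbb R^d$ are i.i.d., that $\Pr\{|v_1^\top z|>\sqrt\alpha\}\ge\beta$ for all unit vectors $z$, and that $k\ge cd/\beta^2$. Then
$$\Pr\Big\{\lambda_{\min}\Big(\tfrac1k\sum_iv_iv_i^\top\Big)\le\tfrac{\alpha\beta}2\Big\}\le e^{-k\beta^2/c}.$$
Take $d=1$, fair bits $v_i$, $\alpha=4/5$ and $\beta=1/2$. By Stirling's formula the left side is $\Pr\{\mathrm{Bin}(k,\frac12)\le k/5\}=e^{-(0.192\ldots+o(1))k}$. Hence $1/(4c)<0.193$, and so $c>1$.

### B.2 Empty Confidence Regions

**Proposition 1.** *There is an absolute constant $a>0$ such that, for all large $D$, some BGLM with $n=D+1$, $K=\kappa=L^{(1)}_{\max}=1$, $L^{(2)}=D$ and $\zeta=1/2$ has the following property. Run BGLM-OFU with $T=\lfloor e^{aD}\rfloor$, making no intervention when a confidence region is empty. With probability at least $1/2$, the region $\mathcal C_{t,Y}$ is empty for all $T_0<t\le T$. Moreover, $R(T)\ge T/8$.*

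*Proof.* Let all links be the identity. Let $X_2,\dots,X_D$ have the single parent $X_1$ with weight $1/2$. Let $Y$ have parents $X_1,\dots,X_D$ and weights $\theta^*=(\frac14,\frac12,0,\dots,0)$. A round without intervention has regret $1/4$, so the regret bound follows from the first claim. For that claim it suffices to consider $T$ rounds of purely observational data. Note that $T_0\ge D^7$.

Fix $t$ with $T_0\le t<T$, and put
$$\xi_i=(1,2X_2^i-1,\dots,2X_D^i-1),\qquad \eta_i=Y^i-\tfrac14-\tfrac12X_2^i,$$
$$Q=\frac1t\sum_{i\le t}\xi_i\xi_i^\top,\qquad g=\frac1{\sqrt t}\sum_{i\le t}\eta_i\xi_i .$$
The following two statements hold with probability $1-e^{-\Omega(D)}$, uniformly in $t$.

1. *$\|g\|\le D$ and $\|Q-I\|\le D^{-2}$.* Hoeffding's inequality bounds each $|g_j|$ by $\sqrt D$ and each off-diagonal $|Q_{jk}|$ by $\sqrt{D/t}\le D^{-3}$. Each of these bounds fails with probability at most $2e^{-D/2}$.

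2. *At least $D/20$ indices $j\ge3$ have $g_j\le-1/8$.* Given the $\eta_i$, these $g_j$ are independent Rademacher sums with variance at least $1/16$, and $\mathbb Eg_j^4\le3(\mathbb Eg_j^2)^2$. By symmetry and the Paley–Zygmund inequality, each is at most $-1/8$ with probability at least $3/32$. Hoeffding's inequality then bounds the count.

Make the affine change of coordinates $\theta\mapsto\beta$ for which $\sqrt t\,V_{i,Y}^\top(\theta-\theta^*)=\xi_i^\top\beta$ holds identically. Every $\theta\in[0,1]^D$ has $\beta_j=\sqrt t\,\theta_j/2\ge0$ for $j\ge3$. The solution of (2) becomes $\hat\beta=Q^{-1}g$, and statement 1 gives $\|\hat\beta-g\|\le1$. By statements 1 and 2, every $\theta\in[0,1]^D$ satisfies
$$\|\theta-\hat\theta_{t,Y}\|_{M_{t,Y}}=\|\beta-\hat\beta\|_Q\ge\tfrac12\big(\|\beta-g\|-1\big)\ge\tfrac1{16}\sqrt{D/20}-\tfrac12 .$$
On the other hand, $\rho\le3\sqrt{\ln(3n)+aD/2}$. For small $a$ and large $D$, the distance above exceeds $\rho$, so $\mathcal C_{t+1,Y}$ is empty. A union bound over $t<e^{aD}$, with $a$ reduced if necessary, completes the proof. $\blacksquare$
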